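# Asymptotically Smallest Permutation Equivariant Confidence Sets for Many Normal Means of Moderate Size

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X\sim N_p(\theta,I)$, and let $V_\alpha(\theta)$ be the least expected volume at $\theta$ of a permutation equivariant confidence set having level $1-\alpha$ on all of $R^p$. For fixed $\alpha$, large $p$ and $\max_i|\theta_i|\le p^\kappa$, where $\kappa>0$ is a small absolute constant, we determine $\log V_\alpha(\theta)$ to within $o(\sqrt p)$. We construct one confidence set that attains this value, to the same accuracy, at all such $\theta$. The set is minimax and is never larger in volume than the usual sphere. At each such $\theta$ its expected volume is below that of every equivariant set of any fixed higher level. Over $\max_i|\theta_i|\le\log^2p$, the best possible uniform excess in log expected volume lies between $p^{1/3}/20$ and $p^{3/7+o(1)}$. If the means are bounded and their empirical variance is bounded away from zero, every equivariant confidence sphere is exponentially too large.

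*Key words and phrases:* Confidence sets, compound decision theory, empirical Bayes, expected volume, minimax estimation.

## 1. Introduction

Minimaxity gives a benchmark for confidence sets, but in high dimensions it leaves the choice of a set wide open. Casella and Hwang (1991) call a set $\alpha$-minimax if it has the least maximum expected volume among sets of level $1-\alpha$. They connect this property with a loss that is linear in volume and coverage, and they present the minimaxity of the usual sphere $C^0$ as the point from which Stein-type improvements should start. This raises the question of where the improvements end.

Some symmetry is needed for the question to have an answer, since a procedure can always favor one chosen point. We take $X\sim N_p(\theta,I)$ and ask only that the procedure not depend on how the coordinates are labelled. Let $V_\alpha(\theta)$ be the least expected volume at $\theta$ of such a procedure, with coverage required at every point of $R^p$. The minimizing procedure may have any shape, and it is designed with knowledge of the empirical distribution of the $\theta_i$.

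We show that this knowledge is asymptotically unnecessary. Fix $\alpha$, let $p\to\infty$, and suppose $\max_i|\theta_i|\le p^\kappa$ for a small absolute $\kappa>0$. Then
$$\log V_\alpha(\theta)=p\,h(\theta)+z_\alpha\sqrt p\,\sigma(H_\theta)+o(\sqrt p),\tag{1.1}$$
with coefficients defined in Section 2. A single $\alpha$-minimax set $C^*$ attains (1.1) at all these $\theta$. The second term is important because the first does not involve the confidence level. Attaining it means that $C^*$ at level $.95$ eventually has smaller expected volume, throughout the cube, than every equivariant set of level $.951$.

Earlier work on volume has had different benchmarks. Pratt (1961) showed how to minimize expected volume at one point by inverting most powerful tests, and Brown, Casella and Hwang (1995) carried this out for a normal mean vector. Their result gives $V_\alpha(\theta)$ when all $\theta_i$ are equal. Hwang and Casella (1982), Casella and Hwang (1983), Tseng and Brown (1997), Samworth (2005) and Efron (2006) construct rotation equivariant competitors of $C^0$. Li (1989), Baraud (2004) and Cai and Low (2006) find optimal rates for the radius of a confidence ball, but a constant factor in the radius is an exponential factor in the volume. Evans, Hansen and Stark (2005) treat minimax expected measure when coverage is required only on a restricted parameter set.

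Comparison with a rule that knows the empirical distribution goes back to Robbins (1951). For point estimation see Jiang and Zhang (2009), and for permutation invariant problems in general see Weinstein (2021). Recent nonparametric empirical Bayes confidence statements, such as those of Kim and Sen (2026) and Xie (2026), concern individual coordinates. We know of no earlier determination of either term of (1.1) for general $\theta$.

Several ingredients are borrowed. The form of (1.1) is that of Strassen's (1962) expansion for the error of a most powerful test. Our test statistic is a normalized maximum likelihood in the spirit of Shtarkov (1987). Letting the hypothesized mean select the alternative against which it is tested resembles the pseudo-empirical-Bayes device of Tseng and Brown (1997). Lemma 2.1 is related to the permanent bounds of Anari, Charikar, Shiragur and Sidford (2021) and Han and Niles-Weed (2024). The main new observation is that different empirical distributions draw their expected volume from different hypothesized values, so their optimal tests rarely conflict. Lemma 3.2 makes this quantitative.

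Section 2 proves the lower bound in (1.1). Section 3 constructs $C^*$ and proves that it attains the bound. Section 4 shows that spheres cannot attain it, and that no procedure is within a bounded factor of $V_\alpha$ on the cube $\max_i|\theta_i|\le\log^2p$. Three routine estimates are in the Appendix. The variance is known throughout, and we make no claim about computing $C^*$ efficiently.

## 2. The Least Expected Volume

A confidence procedure is a Borel function $C(x,t)\in[0,1]$, the probability of including $t$ when $x$ is observed. Its volume is $\mathrm{Vol}(C_x)=\int C(x,t)\,dt$. We identify a nonrandomized procedure with its sets $C_x$. A procedure has *level* $1-\alpha$ if $E_tC(X,t)\ge1-\alpha$ for every $t\in R^p$. It is *equivariant* if $C(\tau x,\tau t)=C(x,t)$ for every permutation $\tau$ of the coordinates.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\Phi(z_\alpha)=1-\alpha$. Let $Z\sim N_p(0,I)$. For a function $f$ on $R$, write $f^\otimes(x)=\prod_if(x_i)$ and $Sf(t)=Ef(t+Z_1)$.

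**Definition 2.1.** Let $f_\theta(x)=\frac1{p!}\sum_\tau\phi^\otimes(x-\tau\theta)$. The *least expected volume* at $\theta$ is
$$V_\alpha(\theta)=\inf_C\int\mathrm{Vol}(C_x)f_\theta(x)\,dx,$$
where $C$ ranges over all procedures of level $1-\alpha$.

For equivariant $C$ the integral equals $E_\theta\mathrm{Vol}(C)$. Averaging over permutations makes any $C$ equivariant without changing the integral. Thus the definition agrees with the one in Section 1. Moreover, every procedure of level $1-\alpha$, equivariant or not, satisfies
$$\max_\tau E_{\tau\theta}\mathrm{Vol}(C)\ge V_\alpha(\theta).\tag{2.1}$$

From now on $\alpha\in(0,1)$ is fixed, $p$ is large, and $1\le M\le p^{1/10}$. Put $\Theta_M=[-M,M]^p$, and let $\mathcal P_M$ be the set of distributions on $[-M,M]$. We use
$$h_0=\tfrac12\log(2\pi e),\qquad b=4\sqrt{\log p},\qquad B=25M+2b.$$
The letter $K$ denotes constants depending only on $\alpha$ and on any subscripts. We write $y\lesssim y'$ if there is an absolute constant $A$ such that, for every $\epsilon>0$,
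$$y\le M^Ap^\epsilon y'\quad\text{whenever }p\ge p_0(\alpha,\epsilon),$$
uniformly in $M$ and all other variables.

For $H\in\mathcal P_M$ define
$$m_H(x)=\int\phi(x-s)H(ds),\qquad u_H=\log m_H,\qquad \lambda(H)=\log\int e^{Su_H(t)}dt,$$
and the two probability densities
$$\nu_H=e^{Su_H-\lambda(H)},\qquad q_H=S\nu_H.$$
Define also
$$\xi_H(t,z)=u_H(t+z)-Su_H(t)+\tfrac12(z^2-1),\qquad s_H^2(t)=E\,\xi_H(t,Z_1)^2,\qquad\sigma^2(H)=\int s_H^2\nu_H.$$
For vectors, put $F_H(t,z)=\sum_i\xi_H(t_i,z_i)$. Then $F_H(t,Z)$ has mean zero and variance $v_H(t)=\sum_is_H^2(t_i)$. Taking logarithms verifies that
$$m_H^\otimes(t+z)=e^{p(h_0+\lambda(H))}\,\nu_H^\otimes(t)\,\phi^\otimes(z)\,e^{F_H(t,z)}.\tag{2.2}$$

The derivatives of $\psi_H=u_H-\log\phi$ are the cumulants of a distribution on $[-M,M]$. In particular $|\psi_H'|\le M$ and $0\le\psi_H''\le M^2$. Also $-M^2/2\le\psi_H(0)\le0$. Two applications of Jensen's inequality give $u_H-\frac12\le Su_H\le\log Sm_H$, and therefore
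$$-\tfrac12\le\lambda(H)\le0,\qquad e^{-1/2}m_H\le\nu_H\le e^{1/2}Sm_H.\tag{2.3}$$
Hence, for nondecreasing $f\ge0$,
$$\int f(|t|)\nu_H\le e^{1/2}Ef(M+\sqrt2|Z_1|),\qquad\int f(|x|)q_H\le e^{1/2}Ef(M+\sqrt3|Z_1|).\tag{2.4}$$

Let $\Delta_H(t)=p^{-1/2}|v_H(t)-p\sigma^2(H)|+b(M+\|t\|_\infty)$. Lemmas A1 and A2 show that $\sigma^2(H)\ge1/2$ and that, for every $t\in R^p$,
$$\begin{aligned}P\{F_H(t,Z)\le z_\alpha\sqrt p\,\sigma(H)+K\Delta_H(t)\}&\ge1-\alpha+4/p,\\P\{F_H(t,Z)\ge z_\alpha\sqrt p\,\sigma(H)-K\Delta_H(t)\}&\ge\alpha+4/p.\end{aligned}\tag{2.5}$$
They also show that, for each fixed $K$,
$$\log\int e^{K\Delta_H}\nu_H^\otimes\lesssim1.\tag{2.6}$$

**Definition 2.2.** For $\theta\in\Theta_M$ and a positive probability vector $w$, put
$$H^w=\sum_jw_j\delta_{\theta_j},\qquad D(w)=-\frac1p\sum_j\log(pw_j).$$
Fix a minimizer $w$ of $\lambda(H^w)+D(w)$, and set
$$H_\theta=H^w,\qquad h(\theta)=h_0+\lambda(H_\theta)+D(w),\qquad\Psi_\alpha(\theta)=p\,h(\theta)+z_\alpha\sqrt p\,\sigma(H_\theta).$$

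A minimizer exists because $\lambda$ is bounded and continuous, while $D\to\infty$ at the boundary of the simplex. Since $D\ge0$, comparison with equal weights gives $D(w)\le\frac12$ and $h_0-\frac12\le h(\theta)\le h_0$.

For the rest of this section write $H=H_\theta$ and $r_j(x)=w_j\phi(x-\theta_j)/m_H(x)$. The objective is unchanged when $w$ is multiplied by a constant. Differentiating it in $\log w_j$ therefore gives $\int r_jq_H=1/p$. It follows that
$$\rho(x)=\frac1{p!}\sum_\tau\prod_ip\,r_{\tau(i)}(x_i)$$
satisfies
$$f_\theta=e^{pD(w)}m_H^\otimes\,\rho,\qquad\int\rho\,q_H^\otimes=1.\tag{2.7}$$
Let $T\sim\nu_H^\otimes$ be independent of $Z$, and let $X=T+Z$. By (2.2) and (2.7), every procedure satisfies
$$\int\mathrm{Vol}(C_x)f_\theta(x)\,dx=e^{ph(\theta)}E\big[C(X,T)\,\rho(X)\,e^{F_H(T,Z)}\big].\tag{2.8}$$
The next lemma controls the factor $\rho$.

**Lemma 2.1.** *Let $\delta=p^{-1/3}$, $N=3M/\delta$ and*
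$$W(x)=N\log(p+1)+\tfrac12\delta^2|x|^2-\log\rho(x).$$
*Then $W\ge0$, and $\sqrt W$ is $M$-Lipschitz. There is an $L$ with $\log p\le L\lesssim p^{1/3}$ such that $P\{W(X)\le L\}\ge2e^{-L}$ when $X\sim q_H^\otimes$.*

**Proof.** Divide $[-M,M]$ into at most $N$ intervals of length at most $\delta$. This divides the indices $j$, according to $\theta_j$, into nonempty blocks $J_k$. Let $n_k$ be their sizes, let $\bar\theta_k$ be the block averages of the $\theta_j$, and put $R_k=\sum_{j\in J_k}r_j$.

A permutation consists of a partition into sets $I_k$ of sizes $n_k$, together with bijections $\tau_k:I_k\to J_k$. Now $\log r_j(x)$ is $x\theta_j$ plus a function of $j$ plus a function of $x$. The arithmetic-geometric mean inequality therefore gives
$$\prod_{i\in I_k}r_{\tau_k(i)}(x_i)\le e^{U_k}\prod_{i\in I_k}\frac{R_k(x_i)}{n_k},\qquad U_k=\sum_{i\in I_k}x_i(\theta_{\tau_k(i)}-\bar\theta_k).$$

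For uniformly random $\tau_k$ we have $EU_k=0$. Reveal the values $\tau_k(i)$ in decreasing order of $|x_i|$. Exchanging $\tau_k(i)$ with a later value changes $U_k$ by at most $2\delta|x_i|$, so the corresponding martingale increment lies in an interval of that length. By Hoeffding's lemma, $Ee^{U_k}\le\exp(\frac12\delta^2\sum_{I_k}x_i^2)$. Thus
$$\rho(x)\le e^{\delta^2|x|^2/2}\ \frac{p^p\prod_kn_k!}{p!\prod_kn_k^{n_k}}\ \sum_{(I_k)}\prod_k\prod_{i\in I_k}R_k(x_i).$$
The sum is at most one, because $\sum_kR_k=1$. The fraction is the reciprocal of a multinomial probability at its mode, so it is at most $(p+1)^N$. This proves $W\ge0$.

The function $\log\rho(x)+\sum_i\psi_H(x_i)$ is convex, so the Hessian of $W$ is at most $2M^2I$. Hence
$$0\le W\big(x-\nabla W(x)/(2M^2)\big)\le W(x)-|\nabla W(x)|^2/(4M^2),$$
which gives the Lipschitz bound.

Finally, (2.7) and the Cauchy–Schwarz inequality give $Ee^{-2W}\ge(p+1)^{-2N}/Ee^{\delta^2|X|^2}$. By (2.4), $\log Ee^{\delta^2|X|^2}\le KM^2p^{1/3}$. So $Ee^{-2W}\ge3e^{-L}$ for an $L$ of the stated size, and $P\{W\le L\}\ge3e^{-L}-e^{-2L}$. ∎

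**Theorem 2.1.** *For $\theta\in\Theta_M$, $\ \Psi_\alpha(\theta)-\log V_\alpha(\theta)\lesssim p^{1/3}$.*

**Proof.** By Lemma 2.1, the set of $t$ with $P\{W(t+Z)\le L\}\ge e^{-L}$ has $\nu_H^\otimes$-measure at least $e^{-L}$. By (2.6) and Markov's inequality, it has a subset $\mathcal T$ of measure at least $e^{-L}/2$ on which $\Delta_H\le L'$, where $L'\lesssim p^{1/3}$.

Fix $t\in\mathcal T$. An $M$-Lipschitz function of $Z$ deviates from its mean by $y$ in a given direction with probability at most $e^{-y^2/(2M^2)}$. The lower tail shows that $E\sqrt{W(t+Z)}\le\sqrt L+M\sqrt{2L}$. The upper tail then shows that $W(t+Z)\le16M^2L$ with probability at least $1-1/p$.

Since $\log\rho\ge-W$, it follows from (2.5) that the event
$$\log\rho(t+Z)+F_H(t,Z)\ge z_\alpha\sqrt p\,\sigma(H)-KL'-16M^2L$$
has probability at least $\alpha+3/p$. If $C$ has level $1-\alpha$, the expectation of $C(t+Z,t)$ on this event is at least $3/p$. Substituting in (2.8),
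$$V_\alpha(\theta)\ge\frac{3}{2p}\exp\{\Psi_\alpha(\theta)-L-KL'-16M^2L\}.\qquad∎$$

## 3. A Minimax Set Attaining the Bound

Let $C_x^0=\{t:|t-x|\le c\}$, where $P(\chi_p^2\le c^2)=1-\alpha$. This set is $\alpha$-minimax (Casella and Hwang (1991), Section 3). Let
$$C_x^+=\{t:|t-(1-a/|x|^2)^+x|\le c\}.$$
Hwang and Casella (1982) proved that, for $p\ge4$, the coverage probability of $C^+$ is at least $1-\alpha$ at every parameter value if $0<a\le a_0$, where $a_0$ solves
$$\Big(\frac{c+\sqrt{c^2+a_0}}{\sqrt{a_0}}\Big)^{p-3}=e^{c\sqrt{a_0}}.$$
We take $a=p/2$. This is permitted for large $p$, because $c^2/p\to1$ and $\log(\sqrt2+\sqrt3)>1/\sqrt2$.

**Definition 3.1.** For nonempty $\mathcal Q\subset\mathcal P_M$, put
$$\bar m(x)=\sup_{H\in\mathcal Q}\ m_H^\otimes(x)\exp\{-p(h_0+\lambda(H))-z_\alpha\sqrt p\,\sigma(H)\}.$$
Let $\Pi(t)$ be the least $y\in[0,\infty]$ for which
$$P_t\{t\in C_X^+,\ \bar m(X)\le y\,\phi^\otimes(X-t)\}\ge1-\alpha.$$
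Define
$$C_x^{\mathcal Q}=\{t\in C_x^+:\ \Pi(t)\phi^\otimes(x-t)\ge\bar m(x)\}.$$
The procedure $C^*$ is $C^{\mathcal Q}$ with $\mathcal Q=\mathcal P_M$.

**Remark.** The defining inequality has the form of a Bayes rule against the linear loss of Casella and Hwang (1991, Theorem 3.2). The prior is $\Pi$, and the weight on volume depends on $x$.

**Theorem 3.1.** *For large $p$, $C^{\mathcal Q}$ is equivariant, has level $1-\alpha$ on $R^p$, and satisfies $\mathrm{Vol}(C_x^{\mathcal Q})\le\mathrm{Vol}(C_x^0)$ for every $x$. In particular it is $\alpha$-minimax.*

**Proof.** The probability in Definition 3.1 is nondecreasing and right continuous in $y$. It is Borel in $t$, and it is at least $1-\alpha$ at $y=\infty$. Hence $\Pi$ is well defined and Borel, and the level is $1-\alpha$. Equivariance follows from that of $C^+$ and the symmetry of $\bar m$ and $\Pi$. The volume bound holds because $C_x^{\mathcal Q}\subset C_x^+$. ∎

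On the cube, the expected volume is governed by the mass of $\Pi$ on $\Omega=\{t:|t|\le p^{0.7}\}$.

**Lemma 3.1.** *(i) If $t\in\Omega$, then $P_t(t\notin C_X^+)\le1/p$.*

*(ii) If $\theta\in\Theta_M$ and $H_\theta\in\mathcal Q$, then*
$$\log E_\theta\mathrm{Vol}(C^{\mathcal Q})-\Psi_\alpha(\theta)-\log\Big(1+\int_\Omega\Pi\Big)\lesssim p^{1/3}.$$

**Proof.** (i) Write $X=t+Z$ and $s=\min\{1,p/(2|X|^2)\}$. With probability at least $1-1/p$ we have $\big||Z|^2-p\big|\le p^{0.55}$ and $|t'Z|\le p^{0.8}$. On this event $Z'X\ge3p/4$, $s|X|^2\le p/2$ and $s\ge p^{-0.4}/4$. Therefore
$$|(1-s)X-t|^2=|Z|^2-2sZ'X+s^2|X|^2\le p+p^{0.55}-p^{0.6}/4.$$
This is less than $c^2=p+O(\sqrt p)$.

(ii) By equivariance we may integrate against $f_\theta$. The event $|x|>4M\sqrt p$ has probability at most $P(|Z|>3\sqrt p)\le e^{-2p}$, and $\mathrm{Vol}(C^0)\le e^{2p}$. So this event contributes at most one.

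Suppose $|x|\le4M\sqrt p$. Then $C_x^+\subset\Omega$, and Lemma 2.1 gives $\log\rho(x)\le L''$ with $0\le L''\lesssim p^{1/3}$. For $t\in C_x^{\mathcal Q}$, (2.7) yields
$$f_\theta(x)\le e^{\Psi_\alpha(\theta)+L''}\bar m(x)\le e^{\Psi_\alpha(\theta)+L''}\Pi(t)\phi^\otimes(x-t).$$
Integration gives $E_\theta\mathrm{Vol}(C^{\mathcal Q})\le1+e^{\Psi_\alpha(\theta)+L''}\int_\Omega\Pi$. Finally $\Psi_\alpha(\theta)\ge0$, because $h(\theta)\ge\frac12\log2\pi$ and $\sigma(H_\theta)\le KM$ by Lemma A2. ∎

Taking $\mathcal Q$ to be a single point shows that the lower bound of Section 2 is sharp.

**Theorem 3.2.** *For $\theta\in\Theta_M$, $\ |\log V_\alpha(\theta)-\Psi_\alpha(\theta)|\lesssim p^{1/3}$.*

**Proof.** Take $\mathcal Q=\{H\}$ with $H=H_\theta$. By (2.2), (2.5) and Lemma 3.1(i), we have $\Pi\le\nu_H^\otimes e^{K\Delta_H}$ on $\Omega$. Now apply (2.6), Lemma 3.1(ii) and Theorem 2.1. ∎

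The procedure just used depends on $\theta$. The next lemma allows us to remove this dependence. It says that if $\nu_H$ and $\nu_{H'}$ are close, then the statistics $F_H$ and $F_{H'}$ are close as well.

**Lemma 3.2.** *Let $H,H'\in\mathcal P_M$, $g=u_{H'}-u_H$ and $d^2=\int(\sqrt{\nu_H}-\sqrt{\nu_{H'}})^2$. Then*
$$\int g^2q_{H'}\lesssim d^{1/2}+p^{-1}.$$

**Proof.** Put $f=\log(\nu_{H'}/\nu_H)=Sg+\lambda(H)-\lambda(H')$. Both $|g(x)|$ and $|f(x)|$ are at most $KM(M+|x|)$. Since $g$ is $2M$-Lipschitz, $|f^{(k)}|\le K_kM$ for $k\ge1$.

For positive $y,y'$ with $\ell=\log(y'/y)$, the inequality $\coth x\le1+1/x$ gives
$$|\ell|(y+y')\le(2+|\ell|)\,|y'-y|.\tag{3.1}$$
By (2.3), (3.1), the Cauchy–Schwarz inequality and (2.4),
$$\int|f|(m_H+m_{H'})\le e^{1/2}\int(2+|f|)\,|\nu_{H'}-\nu_H|\le KM^2d.$$

Taylor's theorem and the equivalence of norms on polynomials of degree less than $k$ show that, for $0<\beta\le1$,
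$$|f(s)|\le K_k\Big(\beta^{-1}\int_s^{s+\beta}|f|+M\beta^k\Big)\le K_k\Big(\beta^{-1}\int|f(x)|\phi(x-s)\,dx+M\beta^k\Big).$$
Take $\beta=p^{-2/k}$ and integrate in $s$. Since $k$ is arbitrary, $\int|f|\,d(H+H')\lesssim d+p^{-2}$.

The operator $S$ is symmetric and $H'-H$ has total mass zero. Hence
$$\int g\,(m_{H'}-m_H)=\int Sg\ d(H'-H)=\int f\,d(H'-H)\lesssim d+p^{-2}.$$
The integrand on the left is nonnegative. Applying (3.1) once more,
$$\int_{-B}^Bg^2m_{H'}\lesssim d+p^{-2}.\tag{3.2}$$

It remains to replace $m_{H'}$ by $q_{H'}$, and we drop the subscript. For $0<\eta<1$ we have $\phi(y+z)\le\phi(y)^{1-\eta}e^{z^2/(2\eta)}$. By Jensen's inequality the same holds with $m$ in place of $\phi$. Taking logarithms and averaging over $z$ gives $\nu\le K_\eta m^{1-\eta}$. Also $S\phi\le\sqrt\phi$, so $Sm\le\sqrt m$. Therefore
$$q=S\nu\le K_\eta(Sm)^{1-\eta}\le K_\eta m^{(1-\eta)/2}.$$
Separating the cases $m\ge p^{-2}$ and $m<p^{-2}$, we get $q\lesssim\sqrt m+p^{-1}$.

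The Cauchy–Schwarz inequality and (3.2) now give $\int_{-B}^Bg^2q\lesssim d^{1/2}+p^{-1}$. By (2.4), the integral over $|x|>B$ is $\lesssim p^{-1}$. ∎

We can now prove the main result.

**Theorem 3.3.** *There is an absolute constant $A$ with the following property. For every $\epsilon>0$, if $p\ge p_0(\alpha,\epsilon)$ and $1\le M\le p^{1/10}$, then*
$$0\le\log\frac{E_\theta\mathrm{Vol}(C^*)}{V_\alpha(\theta)}\le M^Ap^{3/7+\epsilon}\qquad\text{for all }\theta\in\Theta_M.$$

**Proof.** The left inequality follows from Theorem 3.1. By Theorem 2.1 and Lemma 3.1(ii), it suffices to prove $\log\int_\Omega\Pi\lesssim p^{3/7}$.

Let $\mathcal N\subset\mathcal P_M$ be the finite set of Lemma A3. Put $\ell=\log(p|\mathcal N|)\lesssim1$ and $\beta=p^{-3/7}$. Differences of the functions $u_H$ are $2M$-Lipschitz, so Lemma A3 and (2.2) give
$$\log\frac{\bar m(t+z)}{\phi^\otimes(z)}\le\max_{H'\in\mathcal N}\big\{\log\nu_{H'}^\otimes(t)+F_{H'}(t,z)-z_\alpha\sqrt p\,\sigma(H')\big\}+K+2M\sum_i(|t_i+z_i|-B)^+.\tag{3.3}$$

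*A bound on $\Pi(t)$.* Fix $t\in\Omega$, and let $H$ maximize $\nu_H^\otimes(t)$ over $\mathcal N$. For $H'\in\mathcal N$ and $g=u_{H'}-u_H$,
$$F_{H'}-F_H=\sum_iY_i,\qquad Y_i=g(t_i+Z_i)-Sg(t_i).$$
Write $v_{HH'}(t)=\sum_iEY_i^2$. We have $|Y_i|\le2M(|Z_i|+1)$ and $\beta Mb\to0$. Splitting at $|Z_i|=b$ gives
$$Ee^{\beta Y_i}\le1+\beta^2E\big[Y_i^2e^{\beta|Y_i|}\big]\le1+\beta^2(2EY_i^2+1/p).$$
By Markov's inequality and a union bound, with probability at least $1-1/p$,
$$F_{H'}-F_H\le\beta(2v_{HH'}+1)+\ell/\beta\quad\text{for all }H'\in\mathcal N.\tag{3.4}$$
By Lemmas A1 and A2, with probability at least $1-\alpha+4/p$,
$$F_H\le z_\alpha\sqrt{v_H}+Kb(M+\|t\|_\infty).\tag{3.5}$$
The triangle inequality for standard deviations gives
$$|\sqrt{v_H}-\sqrt{v_{H'}}|\le\sqrt{v_{HH'}}\le\beta v_{HH'}+1/\beta,$$
and Lemma A2 gives $|\sqrt{v_{H'}}-\sqrt p\,\sigma(H')|\le2\Delta_{H'}$.

The events (3.4), (3.5), $\{\|Z\|_\infty\le b\}$ and $\{t\in C_{t+Z}^+\}$ hold together with probability at least $1-\alpha$. By (3.3) and the definition of $\Pi$,
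$$\Pi(t)\le\max_{H'\in\mathcal N}\nu_{H'}^\otimes(t)\,e^{R_{HH'}(t)},\tag{3.6}$$
where
$$R_{HH'}(t)=K\{\ell/\beta+\Delta_{H'}(t)+\beta v_{HH'}(t)\}+2M\sum_i(|t_i|+b-B)^+.$$

*Integration over $t$.* Fix a pair $H,H'\in\mathcal N$. Let $d$ be as in Lemma 3.2, and let $T\sim\nu_{H'}^\otimes$. If $H$ is the maximizer at $T$, then $\nu_H^\otimes(T)\ge\nu_{H'}^\otimes(T)$. This event has probability at most $(\int\sqrt{\nu_H\nu_{H'}})^p\le e^{-pd^2/2}$. By (3.6) and the Cauchy–Schwarz inequality,
$$\int_\Omega\Pi\le\sum_{H,H'\in\mathcal N}e^{-pd^2/4}\big(Ee^{2R_{HH'}(T)}\big)^{1/2}.\tag{3.7}$$

Apply Hölder's inequality to the three random terms in $R_{HH'}$. The first is controlled by (2.6). For the second, each summand of $v_{HH'}$ is at most $4M^2$, and $\beta M^2\to0$. Each summand has mean at most $\int S(g^2)\nu_{H'}=\int g^2q_{H'}$. Lemma 3.2 therefore gives
$$\log Ee^{6K\beta v_{HH'}(T)}\le12K\beta p\int g^2q_{H'}\lesssim p^{4/7}d^{1/2}+1.$$
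For the third, put $y=B-b-M=24M+b$, so that $y/2\ge12M$. By (2.4),
$$Ee^{12M(|T_1|+b-B)^+}\le1+e^{1/2}Ee^{(y/2)(\sqrt2|Z_1|-y)}\le1+4e^{-y^2/4}\le1+1/p.$$

Thus there is a $\Gamma$ with $1\le\Gamma\lesssim1$ such that the logarithm of each term in (3.7) is at most
$$\Gamma p^{3/7}+\Gamma p^{4/7}d^{1/2}-pd^2/4.$$
The maximum over $d$ occurs at $d=\Gamma^{2/3}p^{-2/7}$, and it is at most $2\Gamma^{4/3}p^{3/7}$. Since $\log|\mathcal N|\lesssim1$, the proof is complete. ∎

**Corollary 3.1.** *There is an absolute $\kappa>0$ such that, with $M=p^\kappa$, the following hold as $p\to\infty$, uniformly over $\theta\in\Theta_M$.*

*(i) Both $\log V_\alpha(\theta)$ and $\log E_\theta\mathrm{Vol}(C^*)$ equal $\Psi_\alpha(\theta)+o(\sqrt p)$.*

*(ii) For every fixed $\alpha'\in(0,\alpha)$, $\ E_\theta\mathrm{Vol}(C^*)/V_{\alpha'}(\theta)\to0$.*

*Consequently, for large $p$ and every nonempty permutation invariant $\Theta\subset\Theta_M$, the maximum expected volume of $C^*$ over $\Theta$ is less than that of every procedure of level $1-\alpha'$ on $R^p$.*

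**Proof.** Choose $\kappa$ and $\epsilon$ so small that the errors in Theorems 3.2 and 3.3 are $o(\sqrt p)$. This proves (i). Since $\sigma^2\ge1/2$, we have $\Psi_{\alpha'}-\Psi_\alpha\ge(z_{\alpha'}-z_\alpha)\sqrt{p/2}$, and (ii) follows from Theorem 3.2 applied at $\alpha'$. The last assertion follows from (ii) and (2.1). ∎

**Remark.** If all $\theta_i$ are equal, then $\Psi_\alpha(\theta)=\frac p2\log2\pi+z_\alpha\sqrt p$. For the usual sphere, $\log\mathrm{Vol}(C^0)=\frac p2\log2\pi e+z_\alpha\sqrt{p/2}+O(\log p)$. The leading coefficient $h(\theta)$ always lies between these two.

## 4. Spheres, and the Cost of Adaptation

Most proposed improvements on $C^0$ are spheres with a new center and a new radius. No choice of center and radius can attain even the first term of (1.1) at a bounded, nondegenerate $\theta$.

**Theorem 4.1.** *Fix $M$ and $v_0>0$. There is a $\gamma>0$ such that the following holds for large $p$. If $\theta\in\Theta_M$ and $p^{-1}\sum_i(\theta_i-\bar\theta)^2\ge v_0$, then every equivariant procedure of level $1-\alpha$ whose sets $C_x$ are Euclidean balls satisfies $E_\theta\mathrm{Vol}(C)\ge e^{\gamma p}V_\alpha(\theta)$.*

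**Proof.** Let $\mathcal K$ consist of those $H\in\mathcal P_M$ for which the Kullback–Leibler divergence $\mathrm{KL}(G\|H)$ is at most $1/2$ for some $G\in\mathcal P_M$ of variance at least $v_0$. By lower semicontinuity, $\mathcal K$ is weakly compact. It contains no point mass, and it contains $H_\theta$ because $D(w)\le1/2$.

For $H\in\mathcal K$, let $T\sim\nu_H^\otimes$ and $X=T+Z$. Given $X$, the $T_i$ are independent, with densities
$$f(t\,|\,x_i)\propto\exp\{S\psi_H(t)-(t-x_i/2)^2\}.$$
Since $S\psi_H$ is $M$-Lipschitz, their fourth central moments are bounded in terms of $M$. Put
$$v=E\,\mathrm{Var}(T_1|X_1),\qquad h_1=-E\log f(T_1|X_1),\qquad\gamma(H)=\tfrac12\log(2\pi ev)-h_1.$$
The normal law has maximum entropy for its variance, so $\gamma(H)\ge0$. Equality would force $S\psi_H$ to be quadratic, and hence linear, since it is Lipschitz. Then $\psi_H''=0$ and $H$ is a point mass. Also $\gamma(H)$ is continuous in $H$ by dominated convergence. It therefore has a positive minimum on $\mathcal K$, which we call $2\gamma$.

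Now take $H=H_\theta$. The remainder terms below are uniform in $\theta$ and $C$. The partial derivatives of $\log\rho$ are bounded by $2M$. Its martingale increments are thus bounded by $2M(|X_i|+E|X_1|)$, which is sub-Gaussian by (2.4). Hence
$$P\{|\log\rho(X)-E\log\rho(X)|>y\}\le2e^{-y^2/(K_Mp)}.$$
By Lemma 2.1, $\log\rho(X)\ge-L$ with probability at least $e^{-L}$, and $L=o(p)$. It follows that $\log\rho(X)\ge-o_P(p)$. By (2.2), (2.7) and Chebyshev's inequality,
$$\frac{f_\theta(X)}{q_H^\otimes(X)}=e^{ph(\theta)+F_H(T,Z)}\rho(X)\prod_if(T_i|X_i)\ge\exp\{ph(\theta)-ph_1-o_P(p)\}.\tag{4.1}$$

Let $y$ be the squared distance from the center of $C_X$ to $E(T|X)$. Given $X$, the squared distance from $T$ to that center has mean $\sum_i\mathrm{Var}(T_i|X_i)+y$ and variance at most $K_M(p+y)$. It is therefore at least $pv-o_P(p)$.

Since $P(T\in C_X)\ge1-\alpha$, the squared radius is at least $pv-o(p)$ with probability at least $1-\alpha-o(1)$. On that event $\mathrm{Vol}(C_X)\ge(2\pi ev)^{p/2}e^{-o(p)}$. Together with (4.1), this gives
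$$\log E_\theta\mathrm{Vol}(C)\ge ph(\theta)+2\gamma p-o(p).$$
Theorem 3.2 completes the proof. ∎

We next show that the error in Theorem 3.3 must be a power of $p$.

**Theorem 4.2.** *Let $M=\log^2p$, with $p$ large. For every procedure $C$ of level $1-\alpha$ there is a $\theta\in\Theta_M$ with $E_\theta\mathrm{Vol}(C)\ge\exp(p^{1/3}/20)\,V_\alpha(\theta)$.*

**Proof.** Put $\ell=\log p$, $r=\ell/(1+\ell)$ and $\eta=p^{-1/6}/5$. Define $\omega$ by $e^{-\omega^2/(2r)}=\eta$, and let
$$H_0=N(0,\ell),\qquad H_\pm(ds)=\{1\pm\sin(\omega s/r)\}H_0(ds).$$
The definitions leading to (2.2), and that identity, apply to these distributions too. We index the resulting quantities by $0$ and $\pm$.

Under $H_0$ the posterior is $N(rx,r)$, so $m_\pm(x)=m_0(x)(1\pm\eta\sin\omega x)$. Write $\log(1\pm\eta\sin\omega x)=k(x)\pm g(x)$, with $k$ even and $g$ odd. Then $|k|\le\eta^2$ and $|g(x)-\eta\sin\omega x|\le\eta^3$. Since $e^{-\omega^2/2}=\eta^r\le2\eta$, we get $|S(k\pm g)|\le4\eta^2$.

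Here $\nu_0=N(0,1+\ell)$ and $q_0=N(0,2+\ell)$. Put $\mu=\int kq_0=\int S(k\pm g)\nu_0$. By Hoeffding's lemma,
$$\lambda_\pm=\lambda_0+\log\int e^{S(k\pm g)}\nu_0\le\lambda_0+\mu+8\eta^4,\qquad\nu_\pm/\nu_0=1+O(\eta^2).$$
Moreover,
$$\xi_0(t,z)=\frac r2(z^2-1)-\frac{tz}{1+\ell},\qquad\xi_\pm(t,z)=\xi_0(t,z)\pm g(t+z)+O(\eta^2).$$
Under $\nu_0(t)\phi(z)$, the variables $\xi_0$ and $g(t+z)$ are uncorrelated, since one is even in $(t,z)$ and the other odd. So $\sigma_\pm=\sigma_0+O(\eta^2)$, and $\sigma_0^2\to1/2$. Write $\Psi_0=p(h_0+\lambda_0+\mu)+z_\alpha\sqrt p\,\sigma_0$.

*Each prior separately.* The variance $s_\pm^2(t)$ lies between two positive multiples of $1+t^2/(1+\ell)^2$, and $E|\xi_\pm(t,Z_1)|^3\le Ks_\pm^3(t)$. Lemma A1 therefore applies with $R=K(1+\|t\|_\infty)$. Put
$$\Delta_\pm'(t)=p^{-1/2}|v_\pm(t)-p\sigma_\pm^2|+1+\|t\|_\infty.$$
The equivariant procedures
$$C_x^{(\pm)}=\{t:F_\pm(t,x-t)\le z_\alpha\sqrt p\,\sigma_\pm+K\Delta_\pm'(t)\}$$
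then have level $1-\alpha$. The argument for Lemma A2(iii), with $\nu_\pm\le2\nu_0$ in place of (2.4), gives $\log\int e^{K\Delta_\pm'}\nu_\pm^\otimes=O(\log p)$. By (2.2),
$$\int E_\theta\mathrm{Vol}(C^{(\pm)})\,H_\pm^\otimes(d\theta)\le\exp\{\Psi_0+8p\eta^4+O(p^{1/6})\}.\tag{4.2}$$

*Both priors at once.* For $|x|\le M/2$, restricting $H_\pm$ to $[-M,M]$ multiplies $m_\pm(x)$ by at least $1-1/p$. Let $T\sim\nu_0^\otimes$, $X=T+Z$ and $G=\sum_ig(X_i)$. By (2.2),
$$\sum_\pm\int_{\Theta_M}E_\theta\mathrm{Vol}(C)\,H_\pm^\otimes(d\theta)\ge\tfrac14e^{p(h_0+\lambda_0)}E\Big[C(X,T)\,e^{F_0+|G|+\sum_ik(X_i)};\ \|X\|_\infty\le M/2\Big].\tag{4.3}$$

Let $\zeta^2=Eg(X_1)^2$, so that $\zeta^2\sim\eta^2/2$. The $p$ independent pairs $(\xi_0/\sigma_0,\,g/\zeta)$ have mean zero, identity covariance and bounded third moments. The normal approximation to their standardized sum thus has error $O(p^{-1/2})$, uniformly over convex sets (Bentkus (2003)). Consequently
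$$P\{F_0+|G|\le\sqrt p\,(z_\alpha\sigma_0+\zeta/2)\}=E\,\Phi\Big(z_\alpha+\frac{\zeta}{\sigma_0}\big(\tfrac12-|Z_1|\big)\Big)+O(p^{-1/2}).$$
Because $E|Z_1|>1/2$, this is at most $1-\alpha-\eta/K$. Since $EC(X,T)\ge1-\alpha$, the expectation of $C(X,T)$ on the complementary event is at least $\eta/K$.

The events $\|X\|_\infty>M/2$ and $|\sum_ik(X_i)-p\mu|>p^{1/4}$ have probability $o(\eta)$, by the normal tail bound and Hoeffding's inequality. So (4.3) is at least
$$\exp\{\Psi_0+\sqrt p\,\eta/3-O(p^{1/4})\}.$$

If the theorem were false, we would have $E_\theta\mathrm{Vol}(C)\le\exp(p^{1/3}/20)\,E_\theta\mathrm{Vol}(C^{(\pm)})$ throughout $\Theta_M$, for both signs. Comparison with (4.2) would give $\frac1{15}\le\frac1{20}+\frac8{625}+o(1)$, a contradiction. ∎

**Remark.** For $M=\log^2p$, Theorems 3.3 and 4.2 place the best uniform excess in log expected volume between $p^{1/3}/20$ and $p^{3/7+o(1)}$. We have not determined the exact exponent. Corollary 3.1 needs only an upper exponent below $1/2$.

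## Appendix: Quantile and Entropy Bounds

**Lemma A1.** *Let $F$ be a sum of independent centered variables $Y_1,\dots,Y_p$, with variance $v$. Suppose $R>0$, $v\le pR^2$ and $\sum_iE|Y_i|^3\le R(v+R^2)$. Then, for large $p$,*
$$P\{F\le z_\alpha\sqrt v+KR\}\ge1-\alpha+4/p,\qquad P\{F\ge z_\alpha\sqrt v-KR\}\ge\alpha+4/p.$$

**Proof.** Let $K'=6/\phi(|z_\alpha|+1)$. If $\sqrt v\le K'R$, Chebyshev's inequality makes both probabilities at least $1-\frac12\min(\alpha,1-\alpha)$ for large $K$.

Otherwise, the Berry–Esseen error is at most $\sum_iE|Y_i|^3/v^{3/2}\le2R/\sqrt v$, and $4/p\le4R/\sqrt v$. Moving the argument of $\Phi$ from $z_\alpha$ by $K'R/\sqrt v$ changes its value by at least $6R/\sqrt v$, which covers both terms. ∎

**Lemma A2.** *Let $H\in\mathcal P_M$.*

*(i) $\frac12\le\sigma^2(H)\le KM^2$.*

*(ii) Lemma A1 applies to $F_H(t,Z)$ with $R=2b(M+\|t\|_\infty)$, and $|\sqrt{v_H(t)}-\sqrt p\,\sigma(H)|+R\le2\Delta_H(t)$.*

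*(iii) For each fixed $K$, inequality (2.6) holds.*

**Proof.** For scalar $t$, the derivative of $\xi_H(t,z)$ in $z$ is $\psi_H'(t+z)-t$. Hence
$$s_H^2(t)\le(M+|t|)^2,\qquad|\xi_H(t,z)|\le(M+|t|)(|z|+1).$$

(i) The upper bound follows from (2.4). Projecting $\xi_H(t,Z_1)$ on $Z_1$ and $Z_1^2-1$ gives
$$s_H^2\ge\{(Su_H)'\}^2+\tfrac12\{1+(Su_H)''\}^2.$$
Let $J=\int\{(Su_H)'\}^2\nu_H$. Integration by parts gives $\int(Su_H)''\nu_H=-J$. By Jensen's inequality, $\sigma^2(H)\ge J+\frac12(1-J)^2\ge\frac12$.

(ii) Splitting at $|Z_i|=b$ gives $E|\xi_H(t_i,Z_i)|^3\le Rs_H^2(t_i)+R^3/p$. Also $v_H(t)\le pR^2$. The last assertion follows from (i) and
$$|\sqrt{v_H}-\sqrt p\,\sigma|\le|v_H-p\sigma^2|/(\sqrt p\,\sigma).$$

(iii) Let $T\sim\nu_H^\otimes$, $Y=s_H^2(T_1)-\sigma^2(H)$ and $\mu=2K/\sqrt p$. Since $\mu M^2\to0$, (2.4) gives
$$Ee^{\pm\mu Y}\le1+\mu^2E\big[Y^2e^{\mu|Y|}\big]\le1+O(M^4/p).$$
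Therefore $\log E\exp\{\mu|v_H(T)-p\sigma^2(H)|\}=O(M^4)$. Again by (2.4),
$$\log Ee^{2Kb\|T\|_\infty}\le\log\big(p\,Ee^{2Kb|T_1|}\big)=O(bM+b^2).$$
The Cauchy–Schwarz inequality combines the two bounds. ∎

**Lemma A3.** *There is a finite $\mathcal N\subset\mathcal P_M$ with $\log|\mathcal N|\lesssim1$ such that each $H\in\mathcal P_M$ has an $H'\in\mathcal N$ for which*
$$\sup_{|x|\le B}|u_H(x)-u_{H'}(x)|,\qquad|\lambda(H)-\lambda(H')|,\qquad|\sigma(H)-\sigma(H')|$$
*are all at most $1/p$.*

**Proof.** Fix $k$. Since the derivatives of $\psi_H$ are cumulants, $|\psi_H^{(j)}|\le K_jM^j$ for $j\ge1$. Cover $[-B,B]$ by intervals of length $M^{-1}p^{-2/k}$. On each interval, $\psi_H$ differs from its Taylor polynomial of degree $k-1$ by at most $K_kp^{-2}$.

Round all the Taylor coefficients, together with $\lambda(H)$ and $\sigma(H)$, to multiples of $p^{-2}$. Choose one $H$ for each pattern that occurs. For large $p$, the chosen set has the approximation property, and the logarithm of its size is at most $K_kBMp^{2/k}\log p$. Since $k$ is arbitrary, a smallest set with this property satisfies $\log|\mathcal N|\lesssim1$. ∎
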